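# Near-Optimal Sample Complexity of Learning Pure Team Equilibria for All Preferences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A preference-configurable dispatch platform trains once and must then coordinate its fleet under any weighting of its objectives. General guarantees for this task either sample the exponentially large joint action space or retrain for every preference. We determine its cost when each preference must receive a deterministic joint policy that no single agent can improve by more than $\epsilon$. Consider a cooperative Markov game with a generative model, $N$ agents, $A\ge2$ actions per agent, $S\ge2$ states, a fixed horizon of at least two, and a fixed number $m\ge2$ of objectives. When $N$ and $1/\epsilon$ exceed a constant multiple of $\log(2N/\epsilon)$, the minimax sample complexity is $\widetilde\Theta(SNA\,\epsilon^{-\max\{3,(m+3)/2\}})$. Thus up to three objectives can be served at the known single-preference rate, and each further objective costs a factor $\epsilon^{-1/2}$. Our algorithm orders its training preferences by a planar random walk. If no preference may gain more than $\epsilon$ by adopting the policy of another, the complexity rises to $\widetilde\Theta(SNA\,\epsilon^{-(m+5)/2})$.**

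***Index Terms*—multi-objective multi-agent reinforcement learning, order dispatch, sample complexity, random walk**

## I. Introduction

For-hire vehicles can collect urban sensing data while they serve passengers. Revenue draws them to busy districts, whereas sensing needs them spread across the city, and the desired balance changes over time. Sun et al. [1] therefore proposed MOVDN, a single dispatch model that takes the platform's preference as an input. It combines agent-by-agent maximization, which avoids searching the joint action space, with the envelope update of [2], which shares experience among preferences.

The sample complexity theorem of [1] concerns only the second device. It draws samples at every state and every *joint* action, and $N$ vehicles with $A$ choices each have $A^N$ joint actions. With that much data, supporting all preferences is now known to be almost free [3]. This leaves open the question behind the design: *how much can preferences share when the fleet is too large to enumerate?*

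The first challenge is to choose an attainable goal. Global optimality needs $\Omega(A^N)$ samples even for one objective. We ask instead for an equilibrium, that is, a joint policy that no single agent can noticeably improve. For one preference and a fixed horizon, $\widetilde O(SNA\epsilon^{-3})$ samples suffice [4]. Repeating that method over a grid of preferences costs $\widetilde O(SNA\epsilon^{-(m+2)})$.

The second challenge is that the learner sees only the joint actions near those it has tried. An improvement found for one preference can reveal improvements for many others, so the learned frontier may be rebuilt many times. We control this through the *order* in which preferences are trained. The learned value is convex in the preference, so a mean-zero step of the preference loses no progress in expectation. Moreover, a planar random walk visits every point of a fine grid in nearly the time it takes to cross the grid once. Two dimensions of the preference space therefore cost only logarithmic factors.

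Our contributions are as follows. They concern a generative model, a fixed horizon and fixed $m\ge2$. The lower bounds assume the size condition (3) of Section V.

- We prove that learning a deterministic $\epsilon$-equilibrium for every preference takes $\widetilde\Theta(SNA\epsilon^{-\max\{3,(m+3)/2\}})$ samples. In particular, no learner is polynomial in $N$, $m$ and $1/\epsilon$ together, although many agents alone [4] and many objectives alone [3] are both tractable.
- The envelope update also aims at *consistency*: each preference should value its own policy most. We prove that adding this requirement changes the answer to $\widetilde\Theta(SNA\epsilon^{-(m+5)/2})$. For revenue and sensing, the two rates are $\epsilon^{-3}$ and $\epsilon^{-7/2}$.
- We show that the exponent still grows linearly in $m$ when agents with at least four actions randomize independently. We also give a guarantee against single-slot deviations for local-observation policies, with no dependence on the number of global states.

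## II. Preliminaries

### A. System Overview

A platform manages $N$ vehicles over $T$ time slots. In each slot the vehicles select orders, and the team receives $m$ rewards. In [1] these are revenue and sensing utility. Larger $m$ arises when districts or sensing tasks have separately adjustable weights.

### B. Problem Description

Training is centralized and uses a simulator. Afterwards the platform announces a preference, and each vehicle executes its part of the corresponding joint policy without further training. We seek the least number of simulator calls that makes this possible.

Throughout, $\epsilon\in(0,1]$. The symbols $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences. A tilde hides such constants and logarithmic factors.

## III. Formulation

We use a finite-horizon version of the cooperative multi-objective Markov game of [1].

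- **Agent and action**: Each of $N$ agents has $A\ge2$ actions. A joint action is $\mathbf a\in[A]^N$.
- **State**: In each slot $t\in[T]$, the agents observe a state $s\in[S]$.
- **Transition and reward**: A query $(t,s,\mathbf a)$ returns a fresh sample $(\mathbf r,s')$ from an unknown distribution that depends on the query. Here $\mathbf r\in[0,1]^m$ is the team reward. A discount can be absorbed into $\mathbf r$.
- **Value**: $\mathbf V_t^{\pi}(s)\in[0,T]^m$ is the expected total reward of the joint policy $\pi$ from slot $t$ and state $s$.
- **Preference**: A preference is a point $\mathbf w$ of the probability simplex $\Omega\subset\mathbb R^m$.

A convex coverage set contains a globally optimal policy for each $\mathbf w$. If one unknown joint action pays 1 and the rest pay 0, finding it takes $\Omega(A^N)$ queries. We therefore use the following relaxation, which is an $\epsilon$-approximate convex coverage set when $N=1$.

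**Definition 1 (ECS).** *A family $\{\pi_{\mathbf w}\}_{\mathbf w\in\Omega}$ of deterministic Markov joint policies is an $\epsilon$-equilibrium coverage set ($\epsilon$-ECS) if*
$$\mathbf w\cdot\mathbf V_t^{\pi'}(s)\le\mathbf w\cdot\mathbf V_t^{\pi_{\mathbf w}}(s)+\epsilon\tag{1}$$
*for all $\mathbf w,t,s$ and every $\pi'$ obtained from $\pi_{\mathbf w}$ by replacing one agent's policy. The replacement may be randomized and history-dependent.*

**Definition 2 (Consistency).** *An $\epsilon$-ECS is consistent if (1) also holds with $\pi'=\pi_{\mathbf w'}$ for every $\mathbf w'\in\Omega$.*

Let $n_{\rm eq}(\epsilon)$ be the least worst-case expected number of queries of an adaptive learner that, on every game, returns an $\epsilon$-ECS with probability at least $2/3$. Define $n_{\rm con}(\epsilon)$ likewise for a consistent $\epsilon$-ECS.

## IV. Solution Method

### A. Method Overview

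For each slot and state, we keep a pool of joint actions shared by all preferences. We sample only the pool members and their unilateral deviations. A deviation joins the pool if it beats the whole pool under a preference currently being trained. The cost is governed by the number of such insertions.

### B. Pooled Envelope Framework

Put $d=m-1$. For $z\in[0,1]^d$, write $\mathbf w(z)=(z,1-\sum_jz_j)$. Set
$$\eta=\frac{\epsilon}{6T},\qquad\beta=\frac\eta T,\qquad J=\Big\lceil\frac{4mT}{\epsilon}\Big\rceil,\qquad G=\Big\{0,\frac1J,\dots,1\Big\}.$$
The training preferences are $Z=\{z\in G^d:\sum_jz_j\le1\}$.

Let $\mathcal P_t(s)$ be the pool at $(t,s)$. Let $\mathcal P_t^+(s)$ contain the joint actions that differ from some pool member in at most one agent's action. When $\mathbf a$ first enters $\mathcal P_t^+(s)$, we draw and store a *batch* $(\mathbf r_l,s'_l)_{l\le K}$ at $(t,s,\mathbf a)$. With $\widehat V_{T+1}=0$, the current pools define
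$$\widehat Q_t(s,\mathbf a,z)=\frac1K\sum_{l=1}^K\big[\mathbf w(z)\cdot\mathbf r_l+\widehat V_{t+1}(s'_l,z)\big],\qquad\widehat V_t(s,z)=\max_{\mathbf a\in\mathcal P_t(s)}\widehat Q_t(s,\mathbf a,z).\tag{2}$$

### C. Training Algorithm

*1) Algorithm Overview:* A *schedule* is a sequence of possibly empty blocks $Z_1,\dots,Z_W$ with union $Z$, chosen independently of the samples. Algorithm 1 treats one block per round and breaks ties by a fixed rule.

**Algorithm 1: Pooled Envelope Training**

1. Initialize every pool to one fixed joint action, and draw the required batches.
2. For each round $j=1,\dots,W$:
   - For $t=T,\dots,1$ and each $s$: while some $z\in Z_j$ and $\mathbf a\in\mathcal P_t^+(s)$ satisfy $\widehat Q_t(s,\mathbf a,z)>\widehat V_t(s,z)+\eta$, insert $\mathbf a$ into $\mathcal P_t(s)$ and draw the newly required batches.
   - For each $z\in Z_j$ that has no policy yet, record $\pi_z(t,s)\in\arg\max_{\mathbf a\in\mathcal P_t(s)}\widehat Q_t(s,\mathbf a,z)$ for all $t,s$.
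3. Given $\mathbf w$, round its first $d$ coordinates down to $z\in Z$ and return $\pi_z$.

*2) Full Schedule:* Take $W=1$ and $Z_1=Z$.

*3) Walk Schedule:* Let $m\ge3$. For $m=2$, first append an objective that is always zero. Draw $\tau_1$ uniformly from $G^2$. Obtain $\tau_{j+1}$ from $\tau_j$ by a step of length $1/J$ in one of the four axis directions, chosen uniformly. If that step would leave $G^2$, stay in place.

Take $W=\lceil C_0J^2\log^2J\rceil$ for a large absolute constant $C_0$, and redraw the path until it visits all of $G^2$. Finally, set
$$Z_j=\{z\in Z:(z_1,z_2)=\tau_j\}.$$

### D. Convergence Analysis

All proofs appear in the appendix. Let $\mathcal F$ consist of the functions $\varphi(z)=\max_{\mathbf v\in\mathcal V}\mathbf w(z)\cdot\mathbf v$ on $[0,1]^d$, where $\mathcal V\subset[0,1]^m$ is finite and nonempty. Fix $0\le k\le d$ and split $z=(\tau,u)$ with $u\in[0,1]^k$. We measure progress by the potential
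$$F(\varphi,\tau)=\int_{[-2,3]^k}\ \min_{u\in[0,1]^k}\big\{\varphi(\tau,u)+\|u-y\|_2^2\big\}\,dy .$$
For $k=0$, this is $\varphi(\tau)$.

**Lemma 1.** *For $\varphi,\varphi'\in\mathcal F$ and $\beta\in(0,1]$:*

*(a) $|F(\varphi,\tau)|\le C$, and $F$ is nondecreasing in $\varphi$.*

*(b) $F(\varphi,\cdot)$ is convex and $C$-Lipschitz.*

*(c) If $\varphi'\ge\varphi$ and $\varphi'(\tau,u_0)\ge\varphi(\tau,u_0)+\beta$ for some $u_0$, then $F(\varphi',\tau)\ge F(\varphi,\tau)+c\beta^{1+k/2}$.*

By (c), each coordinate handled inside a block costs a factor $\beta^{-1/2}$. By (b), the coordinates handled by the walk lose potential, in expectation, only at the boundary of the square.

**Theorem 1.** *Fix $(t,s)$.*

*(a) Under every schedule, the size of $\mathcal P_t(s)$ never exceeds $R=C\beta^{-(m+1)/2}$. Hence Algorithm 1 terminates.*

*(b) Under the walk schedule with $m\ge3$, its expected final size is at most $C\beta^{-(m-1)/2}\log^2J$.*

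### E. Sample Complexity Analysis

**Theorem 2.** *Let $\delta\in(0,1)$ and $K=\lceil\beta^{-2}\log(2TSNAR|Z|/\delta)\rceil$.*

*(a) Under the walk schedule, Algorithm 1 returns an $\epsilon$-ECS with probability at least $1-\delta$. Its expected number of queries is*
$$\widetilde O\big(TSNA\,(T^2/\epsilon)^{\max\{3,(m+3)/2\}}\big).$$

*(b) Under the full schedule, it returns a consistent $\epsilon$-ECS with probability at least $1-\delta$. Its number of queries is*
$$\widetilde O\big(TSNA\,(T^2/\epsilon)^{(m+5)/2}\big).$$

The theorem assumes no decomposition of rewards, transitions or values. Since (2) is evaluated only on $Z$, the expected running time is also polynomial for fixed $m$.

## V. Lower Bounds and Comparison

### A. Lower Bounds

Put $\Lambda=\log(2N/\epsilon)$. The results of this subsection assume, for a sufficiently large $C$, that
$$T,S,A\ge2\qquad\text{and}\qquad\min\{N,1/\epsilon\}\ge C\Lambda.\tag{3}$$
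Some lower bound on $N$ is necessary, because a small team can sample every joint action.

**Theorem 3.** *Under (3),*

*(a) $n_{\rm eq}(\epsilon)\ge cSNA\,\epsilon^{-(m+3)/2}$;*

*(b) $n_{\rm con}(\epsilon)\ge cSNA\,\epsilon^{-(m+5)/2}\Lambda^{-3}$;*

*(c) $n_{\rm eq}(\epsilon)\ge cSNA\,\epsilon^{-3}\Lambda^{-3}$.*

*These bounds hold even when the rewards are deterministic and known.*

Theorems 2 and 3 together give our main result.

**Theorem 4.** *For fixed $T$ and $m\ge2$, under (3),*
$$n_{\rm eq}(\epsilon)=\widetilde\Theta\big(SNA\,\epsilon^{-\max\{3,(m+3)/2\}}\big),\qquad n_{\rm con}(\epsilon)=\widetilde\Theta\big(SNA\,\epsilon^{-(m+5)/2}\big).$$

Definition 1 uses deterministic policies, as greedy execution in [1] does. The growth of the exponent does not depend on this choice.

**Theorem 5.** *Assume (3) and $A\ge4$, and let $\alpha=\log A/\log(8A)$. If the agents in Definition 1 may randomize independently, a learner still needs*
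$$cSA^{2-m}\epsilon^{-2-\alpha(m-1)/2}$$
*queries in expectation in the worst case.*

This exponent tends to $(m+3)/2$ as $A$ grows.

### B. Comparison

Table I compares the available rates. The works [4], [5] count episodes from a fixed initial state, and [1], [3] obtain global optimality in discounted models.

TABLE I: Cost of serving all preferences for fixed horizon and $m$, without logarithmic factors.

| Method | General $m$ | $m=2$ | $m=3$ |
|---|---|---|---|
| Sample all joint actions [1], [3] | $SA^N\epsilon^{-2}$ | same | same |
| Preference-free game exploration [5] | $S^2A^N\epsilon^{-2}$ | same | same |
| Run [4] on a preference grid | $SNA\epsilon^{-(m+2)}$ | $SNA\epsilon^{-4}$ | $SNA\epsilon^{-5}$ |
| Full schedule (consistent) | $SNA\epsilon^{-(m+5)/2}$ | $SNA\epsilon^{-7/2}$ | $SNA\epsilon^{-4}$ |
| Walk schedule | $SNA\epsilon^{-\max\{3,(m+3)/2\}}$ | $SNA\epsilon^{-3}$ | $SNA\epsilon^{-3}$ |

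### C. Discussion of Usage

*1) Local Observations:* A city has too many global states to list. Suppose each vehicle instead sees one of $O$ local observations per slot. A *local policy* is a table that assigns an action to each vehicle, slot and observation. The learner can only run independent episodes and observe their vector returns.

**Corollary 1.** *In expectation, $\widetilde O\big(NTOA\,(TO/\epsilon)^{\max\{3,(m+3)/2\}}\big)$ episodes suffice to learn local policies for all preferences with the following guarantee. With probability at least $1-\delta$, for every $\mathbf w$, no vehicle can raise the weighted return by more than $\epsilon$ by rewriting its rule in one slot.*

This guarantee is weaker than Definition 1, which allows deviations in all slots at once.

*2) Distance to the Pareto Frontier:* Suppose each vehicle commits to one of $A$ routes, so that $T=S=1$. Suppose also that each expected objective is a nonnegative monotone submodular function of the chosen vehicle–route pairs. Examples are revenue that counts each covered order once, and sensing utility that is nonnegative, increasing and concave in visit counts. The argument of Vetta [6] then applies.

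**Corollary 2.** *In this setting, for every achievable value vector $\mathbf v$, some mixture of the members of any $\epsilon$-ECS earns at least $(v_j-N\epsilon)/2$ in every objective $j$.*

## VI. Related Work

Envelope updates originate in [2]. Their sample complexity is studied in [1], [7], and [8] treats preference-free exploration. Wang [3] shows that a single agent pays only a logarithmic factor in $m$. Lin et al. [5] learn equilibria for all preferences in general-sum games, which is the closest goal to ours. Applied to a team, all of these bounds scale with $A^N$.

For one objective, [4], [9] learn equilibria of Markov potential games with polynomial dependence on $N$. Algorithm 1 builds on the coordinate ascent of [4]. Growing a shared set of solutions is familiar from linear support methods [10] and Pareto local search [11]. We know of no earlier minimax rate for learning team equilibria for all preferences.

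Our proofs borrow several ideas. The exponent $(m-1)/2$ and the smoothing of a convex body come from polytope approximation [12], [13]. Lemma 1(b) is a functional analogue of the volume convexity of Rogers and Shephard [14]. The use of a covering code to obtain the factor $NA$ follows [4]. The change of measure is standard [15], and the progress counter is in the style of [16]. The ingredients we add are the walk schedule with its analysis, and a construction in which consistency forces a new search of the whole frontier at every level.

## VII. Conclusion

For a fixed horizon and a fixed number of objectives, and under (3), we have determined up to logarithms the cost of learning deterministic team equilibria for all preferences. Training the preferences along a planar random walk attains it. Consistency costs a further factor $\epsilon^{-1/2}$ for two objectives and $\epsilon^{-1}$ for three or more. We have not determined the optimal dependence on the horizon or the exact rate for randomized policies.

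## Appendix

## VIII. Proof of Lemma 1

Each piece $\mathbf w(z)\cdot\mathbf v=v_m+\sum_{j\le d}z_j(v_j-v_m)$ is affine, with partial derivatives in $[-1,1]$. Hence $\varphi$ is convex, bounded by $m$ in absolute value, and 1-Lipschitz in each coordinate. This gives (a) and the Lipschitz claim.

For fixed $y$, the expression being minimized is jointly convex in $(\tau,u)$. Its minimum over $u$ is therefore convex in $\tau$, which completes (b).

For (c), take an affine piece of $\varphi'$ that is active at $(\tau,u_0)$. Let $\xi\in[-1,1]^k$ be its gradient in $u$. Then
$$\varphi'(\tau,u)\ge\varphi(\tau,u_0)+\beta+\xi\cdot(u-u_0).$$
Add $\|u-y\|^2$ and minimize the right side over $\mathbb R^k$. The integrand for $\varphi'$ is thus at least
$$\varphi(\tau,u_0)+\beta+\xi\cdot(y-u_0)-\|\xi\|^2/4.$$
The integrand for $\varphi$ is at most $\varphi(\tau,u_0)+\|y-u_0\|^2$. The difference of the integrands is therefore at least $\beta-\|y-u_0-\xi/2\|^2$, and it is also nonnegative everywhere.

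The difference is at least $\beta/2$ on the ball of radius $\sqrt{\beta/2}$ around $u_0+\xi/2$. This ball lies in $[-2,3]^k$, so integration proves (c). □

## IX. Proof of Theorem 1

An average of finite maxima is a finite maximum of averages. Backward induction in (2) therefore shows that $\widehat V_t(s,z)$ is a finite maximum of functions $\mathbf w(z)\cdot\mathbf v$ with $\mathbf v\in[0,T-t+1]^m$. Hence $\varphi=\widehat V_t(s,\cdot)/T$ belongs to $\mathcal F$.

Enlarging any pool can only increase $\varphi$, at every point of $[0,1]^d$. An insertion at $(t,s)$ increases it by more than $\beta$ at a point of the current block.

*(a)* Apply Lemma 1 with $k=d$. The potential is bounded and never decreases, and each insertion adds at least $c\beta^{(m+1)/2}$.

*(b)* We use the following fact [17, Section 11.3.2]: simple random walk on the torus $(\mathbb Z/n\mathbb Z)^2$ has expected cover time $O(n^2\log^2n)$. Take $n=2J+2$ and fold each coordinate by $x\mapsto\min\{x,2J+1-x\}/J$. The image of the torus walk is our walk on $G^2$. By Markov's inequality, a path of length $W$ covers $G^2$ with probability at least $1/2$.

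Conditioning on coverage thus at most doubles the expectation of a nonnegative count. It suffices to analyze the rounds of Algorithm 1 along an unconditioned path.

Draw a batch for every possible query in advance, and condition on these batches. Let $\varphi_j$ be $\varphi$ after round $j$, and let $\varphi_0$ be its initial value. Then $\varphi_j$ is determined by $\tau_1,\dots,\tau_j$. Let $I$ be the number of insertions at $(t,s)$. Lemma 1 with $k=m-3$ gives
$$\begin{aligned}c\beta^{(m-1)/2}I&\le\sum_{j=1}^W\big[F(\varphi_j,\tau_j)-F(\varphi_{j-1},\tau_j)\big]\\&=F(\varphi_W,\tau_W)-F(\varphi_0,\tau_1)+\sum_{j=1}^{W-1}\big[F(\varphi_j,\tau_j)-F(\varphi_j,\tau_{j+1})\big].\end{aligned}$$

Consider term $j$ of the last sum, conditioned on $\tau_1,\dots,\tau_j$. If $\tau_j$ is interior, the next step has mean zero, so Jensen's inequality makes the expected term nonpositive. If $\tau_j$ is on the boundary, the term is at most $C/J$.

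The transition matrix of the walk is symmetric, so every $\tau_j$ is uniform on $G^2$. It lies on the boundary with probability at most $4/J$. Therefore
$$c\beta^{(m-1)/2}\,\mathbb E I\le C+CW/J^2\le C\log^2J.\qquad\square$$

## X. Proof of Theorem 2

*Query count.* We have $|\mathcal P_t^+(s)|\le NA|\mathcal P_t(s)|$, and each member of $\mathcal P_t^+(s)$ is sampled $K$ times. Theorem 1 and $\beta=\epsilon/(6T^2)$ give both counts.

*Estimation error.* For $z\in Z$, let $\widehat V^z_t(s)$ and $\widehat Q^z_t(s,\mathbf a)$ denote (2) at the moment $\pi_z$ is recorded. The pools at slots after $t$ depend only on the schedule and the batches at those slots. Condition on these, which fixes every $\widehat V^z_{t+1}$.

At most $SNAR$ batches are drawn at slot $t$, and each is a fresh i.i.d. sample given those drawn earlier. Also, $\mathbf w(z)\cdot\mathbf r+\widehat V^z_{t+1}(s')\in[0,T]$. By Hoeffding's inequality, a batch estimates its mean with error above $\eta$ with probability at most $2e^{-2K\beta^2}$.

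Take a union bound over $t$, over $z$, and over the batches in the order they are drawn. With probability at least $1-\delta$,
$$\Big|\widehat Q^z_t(s,\mathbf a)-\mathbb E\big[\mathbf w(z)\cdot\mathbf r+\widehat V^z_{t+1}(s')\,\big|\,t,s,\mathbf a\big]\Big|\le\eta\tag{4}$$
for every $z\in Z$ and every sampled $(t,s,\mathbf a)$.

*Equilibrium.* Fix $z$ and consider the pools when $\pi_z$ is recorded. Slots are processed backwards, so the exit condition of every loop still holds. That is, $\widehat Q^z_t(s,\mathbf a)\le\widehat V^z_t(s)+\eta$ on $\mathcal P_t^+(s)$.

Let $\pi'$ be any policy, possibly randomized and history-dependent, that always plays in $\mathcal P_t^+(s)$. Backward induction with (4) gives
$$\mathbf w(z)\cdot\mathbf V_t^{\pi'}(s)\le\widehat V^z_t(s)+2\eta(T-t+1),\qquad\mathbf w(z)\cdot\mathbf V_t^{\pi_z}(s)\ge\widehat V^z_t(s)-\eta(T-t+1).$$
So $\pi'$ gains at most $3\eta T=\epsilon/2$ over $\pi_z$.

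If $\mathbf w$ rounds to $z$, replacing $\mathbf w(z)$ by $\mathbf w$ changes each of the two values by at most $dT/J\le\epsilon/4$. Thus (1) holds for $\pi'$. Every unilateral deviation from $\pi_z$ is such a policy, which proves (a).

Under the full schedule, all policies are recorded from the same pools. Hence every $\pi_{\mathbf w'}$ is also such a policy, which proves (b). □

## XI. Proof of Theorem 3

### A. Two Standard Tools

**Lemma 2.** *A learner makes $n$ adaptive queries with Bernoulli answers, and each query belongs to one class in a finite set $\Gamma$. Let $P_0$ be a reference model. Suppose the means of the model $P_{g,\kappa}$ differ from those of $P_0$ only on class $g$, and by at most $D$. Suppose all means lie in $[1/4,3/4]$. If $g$ is uniform on $\Gamma$ and $\kappa$ is independent of $g$, then for any events $E_{g,\kappa}$,*
$$\mathbb E_{g,\kappa}P_{g,\kappa}(E_{g,\kappa})\le\mathbb E_{g,\kappa}P_0(E_{g,\kappa})+2D\sqrt{n/|\Gamma|}.$$

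*Proof.* Let $n_g$ be the expected number of class-$g$ queries under $P_0$. The chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give $\mathrm{KL}(P_0\|P_{g,\kappa})\le\frac{16}3D^2n_g$. Apply Pinsker's and Jensen's inequalities, using $\sum_gn_g=n$. □

**Lemma 3.** *Suppose a random game has $B$ independent hidden parts, each query concerns at most one part, and a correct output solves every part. Suppose no part can be solved with probability above $1/2$ using $n_1$ queries. Then a learner with success probability $2/3$ makes at least $Bn_1/10$ queries in expectation.*

*Proof.* Otherwise some part receives fewer than $n_1/10$ queries in expectation. Simulate the other parts, and halt the learner before it exceeds $n_1$ queries to this one. By Markov's inequality, this solves the part with probability at least $2/3-1/10>1/2$. □

### B. The Hard Games

Put $\theta=2\sqrt\epsilon$ and $\Delta=2\epsilon$. Disjoint groups of agents encode a cell and a label.

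*1) Cell:* Let $p$ be the largest integer with $(2^p-1)\theta\le1/m$. Let $X=\{0,\theta,\dots,(2^p-1)\theta\}^d$, so that $c\epsilon^{-d/2}\le|X|\le\epsilon^{-m}$. The action parities of $dp\le C\Lambda$ agents encode a cell $x(\mathbf a)\in X$, using a Gray code in each coordinate. A single agent can then move the cell to any given adjacent grid point.

*2) Label:* Choose $l$ with $N/4<2^l\le N/2$, and index $2^l$ agents by $i\in\mathbb F_2^l$. Map the action of agent $i$ onto a pair $(b_i,y_i)\in\mathbb F_2\times\mathbb Z_{\lfloor A/2\rfloor}$ by a fixed surjection. Define
$$\sigma(\mathbf a)=\Big(\sum_ib_i\,i,\ \sum_iy_i\Big)\in\Sigma:=\mathbb F_2^l\times\mathbb Z_{\lfloor A/2\rfloor},\qquad|\Sigma|\ge NA/12 .$$
Any target label is reachable by one deviation. The agent indexed by the required change in the first component flips $b_i$ and adjusts $y_i$.

*3) Rewards:* In slot 1, with $x=x(\mathbf a)$, the rewards are
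$$r_j=\tfrac14+2x_j-\|x\|^2\quad(j\le d),\qquad r_m=\tfrac14-\|x\|^2 .$$
They lie in $[0,1]$ because $x_j\le1/m$. The next state is state 1 with probability $\frac14+h(\mathbf a)$, and state 2 otherwise. Here $h$ is a hidden function with values in $[0,\frac12]$, drawn independently for each of the $S$ initial states. In slot 2, state 1 pays 1 in every objective. All other rewards are zero.

Under $\mathbf w(z)$, the value of $\mathbf a$ in slot 1 is $\frac12+\|z\|^2+U_z(\mathbf a)$, where
$$U_z(\mathbf a)=h(\mathbf a)-\|x(\mathbf a)-z\|^2 .\tag{5}$$
If $z\in X$ and $x(\mathbf a)\ne z$, one step of the cell toward $z$ reduces the squared distance by at least $\theta^2=4\epsilon$.

Fix an initial state. For $z\in X$, let $\mathbf a_z$ be the joint action that an $\epsilon$-ECS prescribes there for $\mathbf w(z)$.

### C. Proof of Part (a)

Draw an independent uniform label $\sigma_x\in\Sigma$ for each cell, and set
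$$h(\mathbf a)=\Delta\,\mathbf 1\{\sigma(\mathbf a)=\sigma_{x(\mathbf a)}\}.$$
We must have $x(\mathbf a_z)=z$, since otherwise one agent gains at least $\theta^2-\Delta=2\epsilon$. We must then have $\sigma(\mathbf a_z)=\sigma_z$, since otherwise one agent gains $\Delta$. The learner therefore identifies all $S|X|$ hidden labels.

Apply Lemma 2 to one cell, with $\Gamma=\Sigma$ and reference model $h=0$. With $n_1=\lfloor|\Sigma|/(1600\Delta^2)\rfloor$ queries, its label is identified with probability at most $1/|\Sigma|+1/20\le1/2$. Lemma 3 gives the bound $S|X|n_1/10\ge cSNA\epsilon^{-(m+3)/2}$. □

### D. Proof of Parts (b) and (c)

*1) Construction:* Let $\Gamma=X\times\Sigma$, and set
$$b=1+\lceil\log_2(20N\epsilon^{-m-4})\rceil,\quad D=(b+1)\Delta,\quad L=\Big\lfloor\frac1{2D}\Big\rfloor,\quad n_0=\Big\lfloor\frac{|\Gamma|}{1600D^2}\Big\rfloor .$$
Condition (3) makes $D$ small and leaves room for $2b$ further agents. Their actions form two registers $Y_0,Y_1\in[A]^b$, whose indices we read modulo 2. Since $L\le1/\epsilon$ and $n_0+1\le NA\epsilon^{-m-2}$,
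$$L^2(n_0+1)A^{-b}\le1/20.\tag{6}$$

Draw independent uniform *keys* $\kappa_1,\dots,\kappa_L\in[A]^b$ and *gates* $g_0,\dots,g_{L-1}\in\Gamma$. The *level* $\ell$ of a joint action is the largest $k$ with $Y_k=\kappa_k$, or 0 if there is none. Let $\mathrm{agr}(\cdot,\cdot)$ count the positions where two strings agree. Define
$$h(\mathbf a)=\ell D+\begin{cases}\Delta\big(1+\mathrm{agr}(Y_{\ell+1},\kappa_{\ell+1})\big),&\ell<L\text{ and }(x(\mathbf a),\sigma(\mathbf a))=g_\ell,\\0,&\text{otherwise.}\end{cases}$$
Call the second term the *bonus*. It is at most $b\Delta$, because $Y_{\ell+1}\ne\kappa_{\ell+1}$. Hence $0\le h\le LD\le1/2$.

*2) A Consistent ECS Reaches Level $L$:* Suppose $\mathbf a$ has level $\ell<L$ and lies in the cell of $g_\ell$. We show that one agent can gain $\Delta>\epsilon$ under every preference.

If the label differs from that of $g_\ell$, one agent corrects it and earns the bonus. Otherwise, one agent corrects a symbol of $Y_{\ell+1}$. The level cannot fall, since $Y_\ell$ is unchanged. If it stays the same, the bonus rises by $\Delta$. If it increases, $h$ rises by at least $D-b\Delta=\Delta$.

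So no $\mathbf a_z$ lies in the gate cell of its own level, and none earns a bonus. A step of the cell then cannot lower $h$, which forces $x(\mathbf a_z)=z$.

Let $\ell_z$ be the level of $\mathbf a_z$. For adjacent $z,z'\in X$, consistency and (5) give
$$(\ell_{z'}-\ell_z)D\le\theta^2+\epsilon=5\epsilon<D.$$
By symmetry $\ell_z=\ell_{z'}$, so the level has one value $\ell$ on all of $X$. If $\ell<L$, taking $z$ to be the cell of $g_\ell$ gives a contradiction. Thus $\ell=L$.

*3) Reaching Level $L$ Is Expensive:* Fix the learner's randomness, and count its output as a final query. We show that at most $Ln_0/2$ queries reach level $L$ with probability at most $1/4$.

Introduce a modified oracle with a counter $k$, initially 0. On each query, it first increments $k$ once if $k<L$ and $Y_{k+1}=\kappa_{k+1}$. It then answers by the formula for $h$, with the level computed from $\kappa_1,\dots,\kappa_k$ only. Its bonus is at most $D$, so its means remain in $[1/4,3/4]$.

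Call a query *premature* if $Y_j=\kappa_j$ for some $j\ge k+2$, where $k$ is the counter before the query. The true and modified oracles can be coupled to agree until the first premature query. While $k\le j-2$, the modified oracle does not use $\kappa_j$. By a union bound and (6), a premature query occurs with probability at most $(Ln_0/2)LA^{-b}\le1/20$.

Let *phase $k$* consist of the queries answered while the counter equals $k$. Call it *short* if it has at most $n_0$ queries and the counter reaches $k+1$. Condition on the run up to the moment the counter reaches $k$, on $\kappa_1,\dots,\kappa_k$, and on $g_0,\dots,g_{k-1}$. The pair $(g_k,\kappa_{k+1})$ is still uniform.

Freeze the counter at $k$ for the next $n_0$ answers, padding the run if necessary. This does not alter the run before phase $k$ ends. Let $P_0$ be the frozen model with the level-$k$ bonus removed, which does not depend on $(g_k,\kappa_{k+1})$.

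If the phase is short, one of these $n_0$ queries or the next has $Y_{k+1}=\kappa_{k+1}$. Under $P_0$, this event has average probability at most $(n_0+1)A^{-b}\le1/20$. By Lemma 2, phase $k$ is short with probability at most
$$1/20+2D\sqrt{n_0/|\Gamma|}\le1/10.$$

If the counter reaches $L$ within $Ln_0/2$ queries, at least $L/2$ of the phases $0,\dots,L-1$ are short. By Markov's inequality, this has probability at most $1/5$. Without a premature query, a query of level $L$ brings the counter to $L$. The total probability is therefore at most $1/5+1/20=1/4$.

*4) Conclusion:* Apply Lemma 3 to the $S$ initial states with $n_1=\lfloor Ln_0/2\rfloor-1$. This gives
$$n_{\rm con}(\epsilon)\ge cS|X||\Sigma|D^{-3}\ge cSNA\,\epsilon^{-(m+5)/2}\Lambda^{-3}.$$
For (c), repeat the construction with $X=\{0\}$. Step 2 then makes no use of consistency, and the same count gives $cSNA\epsilon^{-3}\Lambda^{-3}$. □

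## XII. Proof of Theorem 5

We keep the rewards of Section XI-B and change the encoding. Put $u_l=(8A)^{-l}/m$, and let $p\ge0$ be the largest integer with $u_p^2\ge230m\epsilon$. Each coordinate of $x$ is $\sum_{l=1}^pa_lu_l$, where each digit $a_l\in\{0,\dots,A-1\}$ is played by its own agent. Then $x_j\le1/m$, and the set $X$ of cells satisfies
$$|X|=A^{pd}\ge cA^{-d}\epsilon^{-\alpha d/2}.$$
One further agent plays the label $\sigma\in[A]$. Set $h=10\epsilon\,\mathbf 1\{\sigma=\sigma_x\}$, with independent uniform labels $\sigma_x$.

Fix $z\in X$, an $\epsilon$-equilibrium in independent strategies for $\mathbf w(z)$, and one coordinate. Let $e_l$ be the random error that digit $l$ contributes to that coordinate of $x-z$. It is an integer multiple of $u_l$, so $|\mathbb Ee_l|\le\mathbb Ee_l^2/u_l$. Put $\mu_l=\sum_{l'\ne l}\mathbb Ee_{l'}$.

Switching agent $l$ to the correct digit changes $\mathbb Eh$ by at most $10\epsilon$. By independence and (5), the equilibrium condition gives
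$$\mathbb Ee_l^2+2\mu_l\,\mathbb Ee_l\le11\epsilon .$$

We claim that $\mathbb Ee_l^2\le22\epsilon$ for all $l$. If this holds for all smaller indices, then
$$|\mu_l|\le\sum_{l'<l}\frac{22\epsilon}{u_{l'}}+(A-1)\sum_{l'>l}u_{l'}\le\frac{22\epsilon}{31u_l}+\frac{u_l}8\le\frac{u_l}4 .$$
Hence $|2\mu_l\mathbb Ee_l|\le\frac12\mathbb Ee_l^2$, and the claim follows by induction. Markov's inequality now gives
$$\Pr(x\ne z)\le d\sum_{l=1}^p\frac{22\epsilon}{u_l^2}\le\frac{23d\epsilon}{u_p^2}\le\frac1{10}.$$

Let $q$ be the probability that the label agent plays $\sigma_z$. By always playing it, that agent gains at least $10\epsilon(0.9(1-q)-0.1)$. Therefore $q\ge7/9$, and the output identifies $\sigma_z$.

As in Section XI-C, Lemmas 2 and 3 show that this takes $cS|X|A\epsilon^{-2}$ queries, which is the stated bound. □

## XIII. Proofs of Corollaries 1 and 2

*Corollary 1.* Treat each of the $NTO$ table entries as an agent in a game with one slot and one state. A query runs one episode, and its reward is the return divided by $T$. Apply Theorem 2(a) with accuracy $\epsilon/(TO)$. Changing one entry then raises the original weighted return by at most $\epsilon/O$.

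Now fix a vehicle and a slot. Each episode uses exactly one of their $O$ entries, and which entry is used does not depend on the values of these entries. The gain from rewriting the rule is thus the sum of the gains from changing its entries separately. This sum is at most $\epsilon$. □

*Corollary 2.* Fix $\mathbf w$, and let $f$ be the weighted objective. Let $\mathbf a$ be the joint action of the ECS and $\mathbf a^*$ any joint action, both viewed as sets of vehicle–route pairs. Write $f(e\mid B)=f(B\cup\{e\})-f(B)$. Monotonicity, submodularity and (1) give
$$f(\mathbf a^*)\le f(\mathbf a)+\sum_if(a_i^*\mid\mathbf a_{-i})\le f(\mathbf a)+\sum_i\big[f(a_i\mid\mathbf a_{-i})+\epsilon\big]\le2f(\mathbf a)+N\epsilon .$$
Averaging over $\mathbf a^*$ shows that, for every $\mathbf w$, some member of the ECS has weighted value at least $(\mathbf w\cdot\mathbf v-N\epsilon)/2$. The minimax theorem gives one mixture that meets this bound for all $\mathbf w$, and hence in every objective. □
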